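# THE MINIMAX REGRET OF CONGESTED ROUTING WITH ADAPTIVE CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study contextual routing with affine edge costs, varying background flow, and feedback whose precision grows with the routed flow. For $K$ edges, paths of length at most $H$, and $d$ features, RECTCOR (Anonymous, 2027) has regret $\widetilde O(d\sqrt{HKT})$. This guarantee allows contexts that react to past feedback and noise that is correlated across edges. We show that, in this generality, the minimax regret is
$$\widetilde\Theta\big(\min\{d\sqrt{HKT},\ H^{1/4}K^{3/4}\sqrt{dT}\}\big),$$
provided that $d$ and $K/H$ exceed a universal constant and $T\gtrsim d^3K/H$. The RECTCOR bound is thus optimal up to logarithms when $K\ge Hd^2$, and can be improved by the factor $(Hd^2/K)^{1/4}$ otherwise. If all congestion slopes are at least a known $b\in(0,1]$ and $K\le Hd^2$, the rate is the smaller of $H^{1/4}K^{3/4}\sqrt{dT}$ and $Kd^{2/3}(T/b)^{1/3}$. The lower bound aligns the shared context with the estimation error of one hidden route. The upper bound uses a predictor with fourth-moment error control, which does not run in polynomial time.

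## 1 INTRODUCTION

A navigation platform sees one context per round, but each road responds to it through its own parameters. Anonymous (2027) models this situation with affine congestion and outside traffic, and proves a regret bound with leading term $d\sqrt{HKT}$. No lower bound is given there. Since the platform does not choose the context, finite-armed contextual bandits suggest that the correct order is $\sqrt{dHKT}$.

This suggestion fails because the model lets contexts depend on past travel times. A context can point in the direction in which one route has been misjudged, without revealing which route that is. How often this can be repeated depends on the number of routes. How much it costs depends on congestion, which limits the flow that a good route can absorb.

Our contributions are as follows. Write $k=K/H$, let $b\ge0$ be a lower bound on the slopes, and set
$$\mathcal R=\min\Big\{d\sqrt{HKT},\ \ H^{1/4}K^{3/4}\sqrt{dT},\ \ Kd^{2/3}(T/b)^{1/3}\Big\},\tag{1}$$
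where the last term is infinite for $b=0$.

- **A lower bound.** Suppose $d$ and $k$ exceed a constant, $b\le1$, and $T\gtrsim kd^3$. Every learner has regret $\Omega(\mathcal R)$ if $k\le d^2$, and also if $k>d^2$ and $b\le d\sqrt{k/T}$ (Theorem 1). This includes the original class $b=0$. The instances have adaptive contexts and identical noise along each route.
- **Fourth-moment prediction.** We construct an edge-cost predictor whose fourth-moment error is controlled for arbitrary adaptive contexts and loads (Proposition 1).
- **A matching upper bound.** Convex routing with this predictor attains the last two terms of (1), up to logarithms and an additive $\widetilde O(dK)$ (Theorem 2). RECTCOR attains the first.

### 1.1 RELATED WORK

**Adaptive contexts.** With contexts fixed in advance, the method of Auer (2002) and Chu et al. (2011) gives $\widetilde O(\sqrt{dKT})$ on uncongested parallel links. Lattimore (2023) shows that adaptive covariates force wider confidence intervals.

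The closest work is Jin (2026). For linear bandits in dimension $D$ with adaptive menus of $A\le D$ actions, it shows that the regret rises to order $A^{1/4}\sqrt{DT}$. The fourth-root cost of adaptivity is therefore due to Jin. On uncongested parallel links, the middle term of (1) is that rate with $A=K$ and $D=dK$. However, Jin's lower bound ranges over unrestricted menus. It does not apply here, where a single $d$-dimensional vector determines the features of all actions. That model also has neither semi-bandit feedback on paths nor load-dependent costs.

**Routing and semi-bandits.** Gollapudi et al. (2023) study congested routing without contexts. Qin & Zhang (2026) obtain $\sqrt{HKT\log|\mathcal F|}$ for uncongested semi-bandits with a function class $\mathcal F$. For edge-specific linear models this is $\widetilde O(K\sqrt{HdT})$, which exceeds the middle term of (1) by $(HK)^{1/4}$. Curvature is known to give faster rates in other bandit problems (Berthet & Perchet, 2017; Ji et al., 2026).

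**Borrowed techniques.** We use the change of measure of Auer et al. (2002) and the identical-edge routes of Kveton et al. (2015). Our predictor adapts the experts that guess their mistake times (Ben-David et al., 2009) and the selection rule of Lepski (1991). Exploration through a barrier follows Foster & Rakhlin (2020) and Qin & Zhang (2026).

## 2 PRELIMINARIES

### 2.1 PROBLEM FORMULATION

We use the model of Anonymous (2027). A directed multigraph has $K$ edges, and its simple paths have at most $H\le K$ edges. In round $t$, the learner sees a context $X_t$ and origin–destination demands with total $M_t\in[\underline m,\overline m]$, where $\underline m>0$. It splits each demand over simple paths, producing edge loads $n_{t,e}$. These satisfy $n_{t,e}\le\overline m$ and $\sum_en_{t,e}\le H\overline m$.

The learner then sees the background flow $U_{t,e}=\mu_{t,e}+\varepsilon_{t,e}\ge0$ on all edges. On each edge with $n_{t,e}>0$, it also sees
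$$Y_{t,e}=a_{t,e}+b_{t,e}Z_{t,e}+\xi_{t,e},\qquad Z_{t,e}=n_{t,e}+U_{t,e}.$$
The nonnegative coefficients are linear in known features:
$$a_{t,e}=\phi_c(X_t)^\top\beta_{e,1},\qquad b_{t,e}=\phi_c(X_t)^\top\beta_{e,2},\qquad \mu_{t,e}=\phi_u(X_t)^\top\gamma_e.$$
The map $\phi_c$ has dimension $d$ and one coordinate equal to $1$. The map $\phi_u$ has dimension $d_u\le d$.

Let $\mathcal D_t$ be the information available just after the decision. Put $\omega(n)=n/(\tau_0^2n+\tau_1^2)$, with $\tau_0\ge0$ and $\tau_1>0$. We keep the four assumptions of that paper.

1. Features have norm at most $B_\phi$. The vectors $\beta_e=(\beta_{e,1},\beta_{e,2})$ and $\gamma_e$ have norm at most $B_\theta$. We put $B_0=B_\phi B_\theta$.
2. Given $\mathcal D_t$, the residual $\varepsilon_{t,e}$ is centered and $\sigma$-sub-Gaussian.
3. Given $\mathcal D_t$ and $U_t$, the noise $\xi_{t,e}$ is centered and sub-Gaussian with variance proxy $1/\omega(n_{t,e})$.
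4. On used edges, $\mathrm{Var}(\varepsilon_{t,e}\mid\mathcal D_t)\ge v_*>0$.

These assumptions allow dependence across edges. They also allow $X_t$ to depend on the parameters, the past, and private randomness. We additionally require $b_{t,e}\ge b$, which is no restriction when $b=0$. The learner knows $T\ge2$, $b$, and the model constants $B_\phi,B_\theta,\sigma,v_*,\tau_0,\tau_1,\underline m,\overline m$. Asymptotic notation hides dependence on the model constants.

### 2.2 OBJECTIVE

Let $C_t(n)=\sum_en_e\{a_{t,e}+b_{t,e}(n_e+\mu_{t,e})\}$, and let $n_t^\star$ minimize it over feasible loads. The regret is
$$\mathrm{Regret}_T=\sum_{t\le T}\frac{C_t(n_t)-C_t(n_t^\star)}{M_t}.$$
The minimax regret is the least worst-case expected regret that a learner can guarantee, maximized over networks.

Theorem 1 of Anonymous (2027) states that, under Assumptions 1–4, RECTCOR has regret $\widetilde O\big((d\sqrt{HK}+Hd_u)\sqrt T+dK\big)$ with probability at least $1-\delta$. One-round regret is $O(H)$, so taking $\delta=1/T$ gives
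$$\mathbb E\,\mathrm{Regret}_T=\widetilde O\big(d\sqrt{HKT}+dK\big).\tag{2}$$

## 3 ALGORITHM

Our algorithm, QUARTCOR, runs one predictor per edge and then solves a convex routing problem. We omit the edge index while describing the predictor.

**Design.** Put $h_t=(1,Z_t)^\top$ and $I_t=\mathbb 1\{Z_t\le\bar Z\}$. There are constants $\bar Z$ and $c_*\in(0,1]$ such that, on used edges,
$$\mathbb E[I_th_th_t^\top\mid\mathcal D_t]\succeq c_*^2I.\tag{3}$$
Indeed, the untruncated matrix has determinant at least $v_*$ and bounded trace, and sub-Gaussian tails make the discarded part uniformly small (Anonymous, 2027, Lemma 19). Define
$$\bar h=\sqrt{1+\bar Z^2},\quad\bar\omega=\omega(\overline m),\quad\lambda=\bar\omega\bar h^2B_\phi^2,\quad B=B_0(1+\bar Z),\quad\eta=\frac1{2+2\bar\omega B^2}.$$

Let $A_t$ be the $2\times2d$ matrix with $A_t\beta=\zeta_t:=(a_t,b_t)^\top$. Write $\omega_t=\omega(n_t)$ and $\chi_t=I_t\sqrt{\omega_t}\,A_t^\top h_t$, and set
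$$V_t=\lambda I+\sum_{s<t}\chi_s\chi_s^\top,\qquad G_t=A_tV_t^{-1}A_t^\top,\qquad w_t=\sqrt{\operatorname{tr}G_t}.$$
Since $\|\chi_t\|^2\le\lambda$ and $\|\phi_c\|\ge1$, we have $G_t\succeq I/(\lambda T)$. Fix a grid $\mathcal N\subset[0,B_0]^2$ of size $O(T)$ with covering radius at most $1/(2\sqrt{\lambda T})$.

**Prediction at one level.** The levels are $z=1,2,4,\dots,z_{\max}$, where $z_{\max}$ is the first of these that is at least $B_0\sqrt{2\lambda T}$. Each level keeps weighted candidates $(\vartheta_i,p_i)$, starting from $\vartheta=0$ with weight one. Put $r=\bar hzw_t$ and $q=T^{-2}$. In round $t$, the level performs three steps.

1. **Branch.** Each candidate keeps a fraction $1-q$ of its weight. The rest is divided equally among the new candidates
$$\vartheta+V_t^{-1}A_t^\top G_t^{-1}(\zeta'-A_t\vartheta),\qquad\zeta'\in\mathcal N.$$
2. **Predict.** Let $\zeta^i$ be the projection of $A_t\vartheta_i$ onto $[0,B_0]^2$. Output $\bar\zeta_t^z=\sum_ip_i\zeta^i$.
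3. **Update**, if the edge is used and $I_t=1$. Put $y_i=h_t^\top\zeta^i$ and $S(x)=\operatorname{sgn}(x)(|x|-r)_+$. Let $\hat y$ be the least root in $[0,B]$ of $\sum_ip_iS(y_i-\hat y)=0$, which exists by continuity. Put $g_i=S(y_i-\hat y)$. Multiply $p_i$ by
$$\exp\{\eta\omega_tg_i(Y_t-\hat y)-\eta\omega_tg_i^2/2\}$$
and normalize the weights. Then add $V_{t+1}^{-1}\chi_t(\sqrt{\omega_t}\,Y_t-\chi_t^\top\vartheta_i)$ to each $\vartheta_i$.

**Combining levels.** Let $\mathcal B_z$ be the set of points of $[0,B_0]^2$ within distance $4\bar hzw_t/c_*$ of $\bar\zeta_t^z$. The set $\mathcal B_{z_{\max}}$ is the whole square. Take the least $z$ for which $\bigcap_{z'\ge z}\mathcal B_{z'}$ is nonempty, and let $\hat\zeta_t=(\hat a_t,\hat b_t)$ be the point of least norm in this intersection.

**Routing.** Let $\tilde\mu_{t,e}$ be the ridge prediction of background flow, with regularization $B_\phi^2$, clipped to $[0,B_0]$. QUARTCOR chooses a feasible flow minimizing the convex function
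$$\sum_e\Big[n_e\{\hat a_{t,e}+\hat b_{t,e}(n_e+\tilde\mu_{t,e})\}-\int_0^{n_e}\pi_{t,e}(n)\,dn\Big].\tag{4}$$
For a parameter $\alpha>0$, the bonus is one of
$$\text{(A)}\quad\pi_{t,e}(n)=\Big(\frac{w_{t,e}^2}{\alpha n}\Big)^{1/3},\qquad\qquad\text{(B)}\quad\pi_{t,e}(n)=\frac{w_{t,e}}{\sqrt{\alpha bn}}.$$

## 4 REGRET ANALYSIS

### 4.1 LOWER BOUND

**Theorem 1 (Lower bound).** *Fix $\tau_0\ge0$ and $\tau_1>0$. Take $B_\phi=2$, $B_\theta=4$, and $\sigma=v_*=\underline m=\overline m=1$. There are a universal $C_0$ and constants $c,C>0$ depending only on $\tau_1$ with the following property. Let $d\ge C_0$, $k=K/H\ge C_0$, $b\in[0,1]$, and $T\ge Ckd^3$. There is a network on which every learner has, in some admissible environment,*
$$\mathbb E\,\mathrm{Regret}_T\ge c\min\Big\{d\sqrt{HKT},\ H^{1/4}K^{3/4}\sqrt{dT},\ Kd^{2/3}\Big(\frac{T}{b\max\{1,k/d^2\}}\Big)^{1/3}\Big\}.$$

**Proof sketch.** In each block of rounds, the context is a noisy copy of the whitened estimation error of a random route. The context has the same law whichever route is chosen, and the chosen route is $z$ standard deviations better than expected. A block reveals about $z^2$ nats about that route, and the $k$ routes can afford about $kd$ nats in total. Keeping the route hidden requires about $z^2d$ blocks. This allows $z^4\asymp k$, subject to $z^2\lesssim d$. Appendix A gives the proof.

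### 4.2 FOURTH-MOMENT PREDICTION

Put $\Gamma=d\log^3T$.

**Proposition 1.** *Under Assumptions 1–4, for every edge and every non-anticipating routing rule,*
$$\mathbb E\sum_{t\le T}\omega_t\Big(w_t^2+\frac{\|\hat\zeta_t-\zeta_t\|^4}{w_t^2}\Big)=O(\Gamma).$$

In this weighted average sense, errors are of order $w_t$ up to logarithms. A confidence ellipsoid guarantees only $\sqrt d\,w_t$.

### 4.3 REGRET BOUND

**Theorem 2 (Upper bound).** *Suppose Assumptions 1–4 hold. With bonus (A) and $\alpha=(T/\Gamma)^{1/2}(H/K)^{1/4}$,*
$$\mathbb E\,\mathrm{Regret}_T=O\big(H^{1/4}K^{3/4}\sqrt{\Gamma T}+Kd_u\log T\big).$$
*If $b>0$, then with bonus (B) and $\alpha=(T/(b\Gamma))^{1/3}$,*
$$\mathbb E\,\mathrm{Regret}_T=O\big(K\Gamma^{2/3}(T/b)^{1/3}+Kd_u\log T\big).$$

**Corollary 1 (Minimax rate).** *Under the conditions of Theorem 1, the minimax regret is $\widetilde\Theta(\mathcal R)$ whenever $k\le d^2$ or $b\le d\sqrt{k/T}$.*

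**Proof.** Choose the best of (2) and the two bounds of Theorem 2. The additive term $dK$ is $O(\mathcal R)$ because $T\gtrsim kd^3$ and $b\le1$. If $k\le d^2$, the bound of Theorem 1 is $c\mathcal R$. If $k>d^2$ and $b\le d\sqrt{k/T}$, its first term is the smallest, so it is again at least $c\mathcal R$. ∎

**Interpretation.** In the original class $b=0$, RECTCOR is minimax optimal up to logarithms once $k\ge d^2$. For $k\le d^2$, the optimal exponent of $K$ is $3/4$, and congestion lowers the rate only when $b$ exceeds $k^{3/4}\sqrt{d/T}$. In Theorem 2, predicting background flow costs only a term logarithmic in $T$.

## 5 CONCLUSION

For long horizons, we have determined up to logarithms how far the RECTCOR guarantee can be improved under its own assumptions. Three questions remain open.

- Our predictor keeps exponentially many candidates. We do not know whether Theorem 2 can be attained in polynomial time.
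- For $H>1$, our lower bound repeats the noise along each route. Independent edge noise might permit smaller regret.
- For $k>d^2$ and $b>d\sqrt{k/T}$, our bounds leave a gap of at most $(k/d^2)^{1/3}$, up to logarithms.

## A PROOF OF THEOREM 1

We first treat a single origin–destination pair.

**Proposition 2.** *There are a universal $\ell_0$ and constants $c,C>0$ depending only on $\tau_1$ such that the following holds. Let $p=d-1$, $\ell_0\le\ell\le p^2$, $b\in[0,1]$, and $T\ge C\ell p^3$. On $\ell+1$ parallel routes of $H$ edges each, there is a distribution over admissible environments under which every learner has expected regret at least*
$$cH\min\{\ell^{3/4}\sqrt{pT},\ \ell p^{2/3}(T/b)^{1/3}\}.$$

### A.1 THE INSTANCE

All edges of a route have the same parameters, background flow, and noise. The regret is then $H$ times that of the case $H=1$, which we now assume.

The demand is one. The context is a unit vector $u\in\mathbb R^p$, with $\phi_c=(1,u)$ and $\phi_u=1$. Background flows are independent and uniform on $\{0,2\}$. Cost noise is Gaussian with variance $1/\omega(n)$, independently across routes and rounds.

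Every slope equals $b$. Route $0$ has intercept $3-2b$. Route $j\ge1$ has intercept $3+y_j$, where $y_j=\langle\theta_j,u\rangle$. The environment is admissible whenever $\max_j\|\theta_j\|\le1$.

Writing $s=\sum_{j\ge1}n_j$, the expected cost equals $3+F(n)$, where
$$F(n)=\sum_{j\ge1}n_jy_j+b\sum_{j\ge1}n_j^2+bs^2.\tag{5}$$
An observation of route $j$ amounts to $y_j$ plus Gaussian noise of precision $\omega(n_j)\le n_j/\tau_1^2$. We regard the background flows and the observations of route $0$ as part of the learner's random seed.

Let $\epsilon\le1/2$ be a small universal constant, chosen below. Define
$$\Delta_0^2=\frac{\epsilon\tau_1^2\ell^{3/2}p}{T},\qquad\Delta=\max\{\Delta_0,(b\Delta_0^2)^{1/3}\},\qquad\bar s=\frac{\Delta_0^2}{\Delta^2}=\min\{1,\Delta/b\},$$
$$\rho^2=\frac{\epsilon\sqrt\ell}{p},\qquad\nu=\frac{\Delta}{\rho\sqrt p},\qquad N=\lceil p\sqrt\ell\,\rceil,\qquad L=\lfloor T/N\rfloor.$$
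These choices give $\rho^2\le\epsilon$, $NL\ge T/2$, and
$$\frac{\ell p}{\nu^2}=\frac{T\bar s}{\tau_1^2},\qquad\frac{\Delta^2\bar sL}{\ell\tau_1^2}\le\epsilon,\qquad\frac{N\rho^2}{\ell}\le2\epsilon.\tag{6}$$
Since $\Delta=\sqrt\epsilon\,\ell^{1/4}\nu$, we can take $\ell_0$ large enough that $\Delta\ge\nu\sqrt{\log\ell}\ge\nu$. Moreover,
$$T\bar s\Delta=\min\{T\Delta_0,\ T\Delta_0^{4/3}b^{-1/3}\},$$
so it suffices to prove a lower bound of order $T\bar s\Delta$.

### A.2 THE CONTEXT RULE

Draw the $\theta_j$ independently from $N(0,\nu^2I)$; Appendix A.5 removes the unbounded parameters. Divide time into $N$ blocks of length $L$. Leftover rounds have nonnegative regret and are ignored.

Let $\mathcal K_i$ contain the learner's seed, the history before block $i$, and the variables $(j^*,x)$, defined next, of all earlier blocks. We maintain the invariant that, given $\mathcal K_i$, the $\theta_j$ are independent with laws $N(m_j,\Pi_j^{-1})$.

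Put $W_j=\Pi_j^{1/2}(\theta_j-m_j)$. The environment draws $j^*$ uniformly from $\{1,\dots,\ell\}$ and draws $g\sim N(0,I)$. It sets
$$x=-\rho W_{j^*}+\sqrt{1-\rho^2}\,g,$$
and shows the context $u=x/\|x\|$ throughout the block.

For the analysis, define $v_{j^*}=\sqrt{1-\rho^2}\,W_{j^*}+\rho g$, and $v_j=W_j$ for $j\ne j^*$. By orthogonal invariance, $x,v_1,\dots,v_\ell$ are independent standard Gaussian vectors, independent of $(\mathcal K_i,j^*)$. Also,
$$W_{j^*}=-\rho x+\sqrt{1-\rho^2}\,v_{j^*}.\tag{7}$$
Conditioning on $(j^*,x)$ and then on the block's observations therefore preserves the invariant. The new precisions are
$$(1-\rho^2)^{-\mathbb 1\{j=j^*\}}\Pi_j+\Big(\sum_{t\text{ in block}}\omega(n_{t,j})\Big)uu^\top.\tag{8}$$
In particular, $\Pi_j\succeq\nu^{-2}I$ at all times. These Gaussian updates depend only on past flows, observations, and the environment's own draws. For fixed $\theta$, they define a valid context rule.

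### A.3 ONE BLOCK

Define
$$y_j^0=u^\top(m_j+\Pi_j^{-1/2}v_j),\qquad D_j=u^\top\Pi_j^{-1/2}\big(\rho x+(1-\sqrt{1-\rho^2})v_j\big).$$
By (7), $y_j=y_j^0-D_j\mathbb 1\{j=j^*\}$. Put
$$\bar y=\max_j|y_j^0|,\qquad\bar D=\max_j|D_j|,\qquad M=\Delta+\bar y+\bar D.$$
Below, $C_1,C_2,\dots$ denote universal constants that do not depend on $\epsilon$.

Given $\mathcal K_i$, the vector $m_j+\Pi_j^{-1/2}v_j$ has the same law as $\theta_j$. It is independent of $u$, so $y_j^0\sim N(0,\nu^2)$. Further, $|D_j|$ is at most $\rho\nu\|x\|$ plus the modulus of a conditionally centered Gaussian variable of variance at most $\nu^2$. Standard bounds on Gaussian maxima give
$$\|\bar y\|_{L^4}\le C_1\nu\sqrt{\log\ell},\qquad\|M\|_{L^4}\le C_1\Delta.\tag{9}$$

Let $S_i=\sum_ts_t$ be the block's total flow on routes $1,\dots,\ell$. Let $R_i$ be its regret, and let $F_i=\sum_tF(n_t)$.

**Lemma 1.** *For every learner,*
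$$\mathbb ES_i\le C_1L\bar s+\frac{\mathbb ER_i}{\Delta},\qquad\mathbb EF_i\ge-C_2L\bar s\Delta\Big(\frac{\sqrt{\log\ell}}{\sqrt\epsilon\,\ell^{1/4}}+\frac1\ell+\sqrt\epsilon\Big).$$

**Proof.** Put $\Lambda=L\min\{1,M/b\}$. Since $M\ge\Delta$, we have $\Lambda\le L\bar sM/\Delta$. By (5) and Cauchy–Schwarz,
$$F_i\ge-\bar yS_i-\bar D\sum_tn_{t,j^*}+bS_i^2/L.\tag{10}$$
If $S_i>\Lambda$, then $\Lambda<L$, so $\Lambda=LM/b$ and (10) gives $F_i\ge\Delta S_i$. Since $\min F\le F(0)=0$, we have $R_i\ge\max\{0,F_i\}$. Thus $S_i\le\Lambda+R_i/\Delta$ always, and (9) proves the first claim.

Call round $t$ of the block *early* if $\sum_{t'\le t}s_{t'}\le\Lambda$. This is determined before the round's feedback. Let $Q_j$ be the total flow on route $j$ in early rounds, so that $\sum_jQ_j\le\Lambda$. Treating the cases $S_i>\Lambda$ and $S_i\le\Lambda$ separately in (10) gives
$$F_i\ge-\bar y\Lambda-MQ_{j^*}.\tag{11}$$

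Condition on $(\mathcal K_i,x,v_1,\dots,v_\ell)$. This fixes $y^0$, $D$, and $\Lambda$, and leaves $j^*$ uniform. Let $P_j$ be the law of the early observations when $j^*=j$. Let $P_0$ be their law when the means are $y^0$. The chain rule gives
$$\mathrm{KL}(P_0\|P_j)\le\frac{M^2\,\mathbb E_0Q_j}{2\tau_1^2}.$$
Each $Q_j\in[0,\Lambda]$ is a function of the early observations. Pinsker's and Jensen's inequalities yield
$$\frac1\ell\sum_j\mathbb E_jQ_j\le\frac\Lambda\ell+\frac{M\Lambda^{3/2}}{2\tau_1\sqrt\ell}.$$
Insert this into (11) and use $\Lambda\le L\bar sM/\Delta$. The moments of $M$ that occur have order at most $7/2$. Hence (9) and the second relation in (6) prove the second claim. ∎

### A.4 SUMMING THE BLOCKS

We may assume $\sum_i\mathbb ER_i\le T\bar s\Delta$, since otherwise the desired Bayesian bound already holds. Lemma 1 then gives $\sum_i\mathbb ES_i\le(C_1+1)T\bar s$.

Let $\Psi_i=\sum_j\operatorname{tr}\Pi_j$ at the start of block $i$. By (8) and the uniformity of $j^*$,
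$$\mathbb E\Psi_{i+1}\le(1+2\rho^2/\ell)\,\mathbb E\Psi_i+\mathbb ES_i/\tau_1^2.$$
Since $\Psi_1=\ell p/\nu^2$, relations (6) imply $\mathbb E\Psi_i\le C_3\ell p/\nu^2$ for every $i\le N$.

The variables $\|x\|$, $u$, and $(\mathcal K_i,j^*)$ are independent, and $\mathbb E\|x\|\ge\sqrt{p/2}$. The $v_j$ term in $D_j$ is centered. Applying Jensen's inequality to the eigenvalues of the $\Pi_j$,
$$\mathbb ED_{j^*}=\rho\,\mathbb E\|x\|\cdot\mathbb E\frac{\sum_j\operatorname{tr}\Pi_j^{-1/2}}{\ell p}\ge\rho\sqrt{p/2}\Big(\frac{\mathbb E\Psi_i}{\ell p}\Big)^{-1/2}\ge c_1\Delta$$
for a universal $c_1\in(0,1]$.

Consider the flow that puts $c_1\bar s/4$ on route $j^*$ and the rest on route $0$. Since $\mathbb Ey^0_{j^*}=0$ and $b\bar s\le\Delta$,
$$\mathbb E\min F\le-\frac{c_1^2\bar s\Delta}{4}+2b\Big(\frac{c_1\bar s}4\Big)^2\le-\frac{c_1^2\bar s\Delta}8.$$
Choose $\epsilon$ small and then $\ell_0$ large, so that Lemma 1 gives $\mathbb EF_i\ge-c_1^2L\bar s\Delta/16$. Then $\mathbb ER_i\ge c_1^2L\bar s\Delta/16$. The Bayes regret is therefore at least $c_1^2T\bar s\Delta/32$.

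### A.5 BOUNDED PARAMETERS

Put $\Theta=\max_j\|\theta_j\|$. One-round regret is at most $2\Theta+2$. The event $\Theta>1$ therefore contributes at most $4T\,\mathbb E\Theta^{20}$ to the Bayes regret.

Since $b\le1$, we have $\bar s\ge\min\{1,\nu\}$. By (6) and $T\ge C\ell p^3$,
$$\min\{\nu^2,\nu^3\}\le\frac{\tau_1^2}{Cp^2}.$$
For any prescribed $c'\in(0,1)$, a large enough $C$ thus ensures $\nu\le c'p^{-2/3}$. Using $\ell\le p^2$ and $\bar s\Delta\ge\nu^2$,
$$\mathbb E\Theta^{20}\le\ell(19p\nu^2)^{10}\le19^{10}p^3\nu^2(p\nu^2)^9\le19^{10}c'^{\,18}\,\bar s\Delta.$$
For small $c'$, the event $\Theta>1$ accounts for at most half of the bound in Appendix A.4. Conditioning the prior on $\Theta\le1$, while keeping the same context rule, proves Proposition 2. ∎

### A.6 COMPLETION OF THE PROOF

Take $\ell=\min\{\lfloor k\rfloor-1,p^2\}$ and $J=\lfloor k/(\ell+1)\rfloor$. Form $J$ disjoint copies of the network of Proposition 2, and add isolated edges without demand to reach $K$ edges. Give the copies independent environments, and activate them one after another for $\lfloor T/J\rfloor$ rounds each.

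The history of earlier copies is independent of the current one and can be treated as part of the learner's seed. After enlarging $C$, Proposition 2 applies to each copy. The total regret is at least a constant times
$$HJ\min\Big\{\ell^{3/4}\sqrt{pT/J},\ \ell p^{2/3}\big(T/(Jb)\big)^{1/3}\Big\}.$$
Substituting $\ell\asymp\min\{k,d^2\}$ and $J\asymp k/\ell$ gives the stated bound on average over environments, and hence for at least one of them. ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 A STANDARD TOOL

**Lemma 2.** *Let $V\succ0$, $V_+=V+\chi\chi^\top$, and $s=\|\chi\|_{V^{-1}}^2$. Let $y=\chi^\top\beta+\xi$, where $\xi$ is centered with variance at most $\varsigma^2$. Put $\vartheta_+=\vartheta+V_+^{-1}\chi(y-\chi^\top\vartheta)$. Then*
$$\mathbb E\|\vartheta_+-\beta\|_{V_+}^2\le\|\vartheta-\beta\|_V^2-\frac{(\chi^\top(\vartheta-\beta))^2}{1+s}+\varsigma^2\log\frac{\det V_+}{\det V}.$$

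**Proof.** We have $V_+(\vartheta_+-\beta)=V(\vartheta-\beta)+\chi\xi$. Expand its squared $V_+^{-1}$-norm, using $VV_+^{-1}V=V-\chi\chi^\top/(1+s)$ and
$$\|\chi\|^2_{V_+^{-1}}=\frac s{1+s}\le\log(1+s)=\log\frac{\det V_+}{\det V}.\qquad∎$$

In the background regression, $s\le1$. Telescoping Lemma 2, and noting that clipping cannot increase the error, gives
$$\mathbb E\sum_t(\tilde\mu_{t,e}-\mu_{t,e})^2=O(d_u\log T).\tag{12}$$

### B.2 PROOF OF PROPOSITION 1

**Widths.** The log-determinant of $V_t$ increases by at most $2d\log(1+T)$ in total. By (3),
$$c_*^2\omega_tw_t^2\le\mathbb E\big[\|\chi_t\|^2_{V_t^{-1}}\mid\mathcal D_t\big].$$
Since $\|\chi_t\|^2_{V_t^{-1}}\le1$ and $s\le2\log(1+s)$ on $[0,1]$, we obtain
$$\mathbb E\sum_t\omega_tw_t^2=O(d\log T).\tag{13}$$

**A reference candidate.** Fix a level $z$. For the analysis, follow one candidate through the branching steps. It stays unchanged if $\|A_t\vartheta-\zeta_t\|_{G_t^{-1}}\le z$. Otherwise it jumps, using the grid point $\zeta'$ nearest to $\zeta_t$. This choice is determined before the routing decision.

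Direct expansion shows that a jump changes $\|\vartheta-\beta\|_{V_t}^2$ by
$$\|\zeta'-\zeta_t\|^2_{G_t^{-1}}-\|A_t\vartheta-\zeta_t\|^2_{G_t^{-1}}\le\tfrac14-z^2\le-\tfrac12z^2.$$
Apply Lemma 2 with $\varsigma=1$ to the updates between jumps. The number $N_z$ of jumps satisfies
$$\mathbb EN_z\le\frac2{z^2}\big(\lambda B_\theta^2+2d\log(1+T)\big).\tag{14}$$
Index the reference candidate by $*$. After branching, its error has $G_t^{-1}$-norm at most $z$, so $\|\zeta^*-\zeta_t\|\le zw_t$. In an update round, the true mean $y=h_t^\top\zeta_t$ therefore satisfies $|y_*-y|\le r$.

**Its weight grows.** Consider an update round and condition on $\mathcal D_t$ and $U_t$. Put $u_i=\eta\omega_tg_i(y-\hat y)$. Since $|g_i|\le B$ and $|y-\hat y|\le B$, the choice of $\eta$ gives
$$|u_i|\le\tfrac12,\qquad u_i^2\le\tfrac12\eta(1-\eta)\omega_tg_i^2.$$
By Assumption 3, the expected multiplier of candidate $i$ is at most
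$$\exp\{u_i-\tfrac12\eta(1-\eta)\omega_tg_i^2\}\le e^{u_i-u_i^2}\le1+u_i.$$
The definition of $\hat y$ gives $\sum_ip_iu_i=0$. The normalizing factor thus has expectation at most one, and its logarithm has nonpositive expectation.

If $g_*\ne0$, then $|y_*-y|\le r$ implies that $y-\hat y$ has the sign of $g_*$ and modulus at least $|g_*|$. Hence $g_*(y-\hat y)\ge g_*^2$ in all cases. The update therefore increases $\log p_*$ by at least $\eta\omega_tg_*^2/2$ in expectation.

Branching lowers $\log p_*$ by $\log(|\mathcal N|/q)$ at a jump and by at most $2q$ otherwise. Since $p_*$ starts at one and never exceeds one,
$$\frac\eta2\,\mathbb E\sum_tI_t\omega_tg_{t,*}^2\le\mathbb EN_z\log(|\mathcal N|T^2)+\frac2T.\tag{15}$$

**Inaccurate predictions are rare.** Since $|x-S(x)|\le r$, the definition of $\hat y$ gives $|h_t^\top\bar\zeta_t^z-\hat y|\le r$. Together with $|\hat y-y_*|\le|g_*|+r$ and $|y_*-y|\le r$, this yields
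$$|h_t^\top(\bar\zeta_t^z-\zeta_t)|\le|g_*|+3r$$
in update rounds. On a used edge, (3) and Minkowski's inequality give
$$c_*\|\bar\zeta_t^z-\zeta_t\|\le\sqrt{\mathbb E[I_tg_*^2\mid\mathcal D_t]}+3r.$$

Call level $z$ *inaccurate* in round $t$ if $\zeta_t\notin\mathcal B_z$. In that case the left side exceeds $4r$, so $\mathbb E[I_tg_*^2\mid\mathcal D_t]\ge r^2\ge z^2w_t^2$. Combining (14), (15), and $z^2=O(T)$,
$$\mathbb E\sum_t\omega_tz^4w_t^2\,\mathbb 1\{z\text{ inaccurate in round }t\}=O(d\log^2T).\tag{16}$$

**Combining levels.** Let $z$ be the least level such that no level $z'\ge z$ is inaccurate. It exists because $\mathcal B_{z_{\max}}$ is the whole square. Both $\zeta_t$ and $\hat\zeta_t$ lie in $\mathcal B_z$, so $\|\hat\zeta_t-\zeta_t\|\le8\bar hzw_t/c_*$. Either $z=1$ or level $z/2$ is inaccurate. Thus
$$\frac{\|\hat\zeta_t-\zeta_t\|^4}{w_t^2}\le\Big(\frac{16\bar h}{c_*}\Big)^4w_t^2\Big(1+\sum_zz^4\,\mathbb 1\{z\text{ inaccurate}\}\Big).$$
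There are $O(\log T)$ levels, so (13) and (16) complete the proof. ∎

### B.3 PROOF OF THEOREM 2

Fix a round and omit its index. Let $E'$ be the set of edges on simple paths of the pairs with positive demand. All feasible loads vanish outside $E'$.

The minimizer of (4) has $n_e>0$ throughout $E'$. Otherwise, mix in a fraction $\delta$ of a flow that is positive on all of $E'$. The bonus on a previously empty edge grows by order $\delta^{2/3}$ or $\delta^{1/2}$, while the other terms increase the objective by at most $O(\delta)$. For small $\delta$, this contradicts optimality.

Write $x_e=n_e-n_e^\star$ and $\pi_e=\pi_e(n_e)$. First-order optimality gives
$$\sum_{e\in E'}\{\hat a_e+\hat b_e(2n_e+\tilde\mu_e)-\pi_e\}x_e\le0.$$
The true cost satisfies the identity
$$C(n)-C(n^\star)=\sum_{e\in E'}\big[\{a_e+b_e(2n_e+\mu_e)\}x_e-b_ex_e^2\big].$$
Put $\delta_e=(a_e-\hat a_e)+(b_e-\hat b_e)(2n_e+\tilde\mu_e)$, so that $|\delta_e|=O(\|\hat\zeta_e-\zeta_e\|)$. Subtract the first display from the second, and use
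$$b_e(\mu_e-\tilde\mu_e)x_e-\tfrac12b_ex_e^2\le\tfrac12B_0(\mu_e-\tilde\mu_e)^2.$$
Since $b_e\ge b$, we obtain
$$C(n)-C(n^\star)\le\sum_{e\in E'}\Big[(\delta_e+\pi_e)x_e-\tfrac12bx_e^2+\tfrac12B_0(\mu_e-\tilde\mu_e)^2\Big].\tag{17}$$

If $|\delta_e|\le\pi_e$, then $0\le\delta_e+\pi_e\le2\pi_e$, and $x_e\le n_e$ gives $(\delta_e+\pi_e)x_e\le2n_e\pi_e$. In the other case, use $\pi_ex_e\le n_e\pi_e$ and maximize the remaining terms over $|x_e|\le\overline m$. Together these give
$$(\delta_e+\pi_e)x_e-\tfrac12bx_e^2\le2n_e\pi_e+\mathbb 1\{|\delta_e|>\pi_e\}\min\Big\{\overline m|\delta_e|,\frac{\delta_e^2}{2b}\Big\}.\tag{18}$$
Because $n\le(\tau_0^2\overline m+\tau_1^2)\omega(n)$, Proposition 1 implies
$$\mathbb E\sum_{t,e}n_{t,e}\big(w_{t,e}^2+\delta_{t,e}^4/w_{t,e}^2\big)=O(K\Gamma).\tag{19}$$

**Bonus (A).** The last term of (18) is at most $\overline m\delta_e^4/\pi_e^3=\overline m\alpha n_e\delta_e^4/w_e^2$. Moreover,
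$$n_e\pi_e=(\alpha n_ew_e^2)^{1/3}(\sqrt{n_e}/\alpha)^{2/3}\le\alpha n_ew_e^2+\sqrt{n_e}/\alpha,$$
and $\sum_e\sqrt{n_e}\le\sqrt{HK\overline m}$. Divide (17) by $M_t\ge\underline m$ and sum over rounds. By (12) and (19),
$$\mathbb E\,\mathrm{Regret}_T=O\big(\alpha K\Gamma+T\sqrt{HK}/\alpha+Kd_u\log T\big).$$

**Bonus (B).** The last term of (18) is at most $\delta_e^4/(2b\pi_e^2)=\alpha n_e\delta_e^4/(2w_e^2)$. Moreover, $2n_e\pi_e\le\alpha n_ew_e^2+1/(\alpha^2b)$. The same summation gives
$$\mathbb E\,\mathrm{Regret}_T=O\big(\alpha K\Gamma+KT/(\alpha^2b)+Kd_u\log T\big).$$

The stated choices of $\alpha$ prove both bounds. ∎
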